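# Thresholds and budgets: a normal form for the time-consistent convex decomposition of risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CVaR constraint can be decomposed along a scenario tree by handing two numbers to each subproblem: a threshold, which is copied, and a budget, which is divided in expectation. We prove a converse. Suppose that a risk constraint is decomposed on finite trees by passing $d$ parameters, under a rule that is law-invariant, convex, closed and time-consistent, and that allows parameters to be passed on unchanged. Then the constraint has a representation of Rockafellar–Uryasev type with $d$ thresholds and $d$ budgets. Some such constraints need $2d-1$ of these in total.

We also count the parameters in convex decompositions that are valid for all loss vectors, without assuming time consistency. A system of $m$ CVaR constraints with nondegenerate bounds needs exactly $2m$. A spectral risk constraint needs finitely many only if it mixes finitely many CVaRs and the mean, and a second-order dominance constraint only if its benchmark takes finitely many values. For the last two classes, with bounded losses and, in the spectral case, a risk bound in the middle of their range, we determine the number needed at every accuracy up to absolute constants.

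## 1 Introduction

Conditional Value-at-Risk (CVaR) depends on all the scenarios of a multistage model at once. Nested decomposition, in contrast, solves each subtree separately. The usual remedy is to pass extra parameters from stage to stage, and their number determines the dimension of the value functions. The following constructions are known.

Rockafellar and Uryasev (2000) wrote CVaR as the minimum of an expectation over a threshold. Eichhorn and Römisch (2005) and Miller and Yang (2017) studied wider classes of risk measures defined by such a minimization. Bäuerle and Ott (2011) used the formula in Markov decision processes.

Fábián and Veszprémi (2006) decomposed multistage CVaR constraints. A subproblem receives a tolerable loss level and a bound on the expected excess over that level. Each further CVaR constraint adds two parameters. They adapted the scheme to integrated chance constraints and to second-order stochastic dominance with a discrete benchmark. Bounds divided in expectation also appear in Bouchard, Elie, and Touzi (2009).

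Bäuerle and Glauner (2021) treated general spectral risk measures through an outer minimization over an infinite-dimensional space. Pflug and Pichler (2016) gave a dual decomposition with random risk levels. Hau et al. (2023) showed that such dual recursions can fail when policies are optimized.

Converse results are known for recursions without extra parameters:

Kupper and Schachermayer (2009) proved that, on a sufficiently rich filtration, a relevant law-invariant time-consistent convex risk measure is entropic, with the mean and the worst case as limits.

Rowland et al. (2019) and Marthe, Garivier, and Vernade (2023) obtained restrictions on the statistics that satisfy Bellman equations. Benyamine et al. (2026) proved a related negative result and pointed to augmented states as a possible way around it.

These results leave open which risk constraints become decomposable once finitely many parameters may be chosen by the optimizer and passed on. We know of no earlier characterization. This paper gives one for time-consistent convex rules, and counts the parameters for the standard constraints:

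- Under four axioms on the rule, a constraint is decomposable with finitely many parameters if and only if the two operations of Fábián and Veszprémi decompose it. The number of parameters at most doubles, and this is sharp to within one (Theorem 4 and Proposition 5). No smoothness, monotonicity or translation invariance is assumed.
- For nondegenerate systems of CVaR constraints, for spectral constraints, and for dominance constraints, we find the exact number of parameters (Theorem 7).
- For spectral and dominance constraints on bounded losses, piecewise linear approximation is optimal up to absolute constants, for each instance and each accuracy (Theorem 10). In the spectral case the risk bound must lie in the middle half of the range.

The last two results hold against all convex decompositions that are valid for every loss vector, including those tailored to a particular tree.

Sections 1.1 and 1.2 fix notation and describe the prototype. Section 2 contains the normal form. Sections 3 and 4 deal with exact and approximate counts, and Section 5 states what remains open. The longer proofs are collected in Appendix A.

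### 1.1 Risk constraints. Formulas for tail integrals

Random vectors take finitely many values, except for benchmarks. We write $\mathcal P(V)$ for the finitely supported laws on $V$, and $\delta_v$ for the point mass at $v$.

$X$ denotes a loss vector in $\mathbb R^n$. Its components may be the losses of different dates.

$\mathcal A\subset\mathcal P(\mathbb R^n)$ denotes a *risk constraint*. We write $X\in\mathcal A$ if the law of $X$ belongs to $\mathcal A$.

For an integrable scalar loss $X$, let $q_X$ be the nonincreasing function on $(0,1)$ that has the law of $X$. The *tail integral* $T_X(\beta):=\int_0^\beta q_X$ is concave on $[0,1]$. We use the standard formulas

$$
T_X(\beta)=\beta\,\mathrm{CVaR}_{1-\beta}(X)=\min_{\theta}\big\{\beta\theta+\mathrm E[X-\theta]_+\big\}\qquad(0<\beta<1), \tag{1}
$$

$$
\mathrm E[X-\theta]_+=\max_{0\le\beta\le1}\big\{T_X(\beta)-\beta\theta\big\}. \tag{2}
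$$

Given an integrable benchmark loss $B$, the yield $-X$ dominates $-B$ in the second order if and only if $T_X\le T_B$ on $[0,1]$. See Ogryczak and Ruszczyński (2002).

Let $g$ be continuous, concave and nondecreasing on $[0,1]$, with $g(0)=0$. Put $\rho_g(X):=\int q_X\,dg$. If $g(1)=1$, this is a *spectral risk measure*. If $g=\min(\cdot,\beta)$, it is $T_X(\beta)$. By the rearrangement inequality, each step function $f$ with the law of $X$ satisfies

$$
\rho_g(X)\ \ge\ \int f\,dg,\qquad\text{with equality if } f \text{ is nonincreasing.} \tag{3}
$$

### 1.2 A prototype: thresholds and budgets

**Definition 1** A risk constraint $\mathcal A$ has *type* $(k,l)$ if there is a convex set $K\subset\mathbb R^k\times\mathbb R^n\times\mathbb R^l$ with the following property: $X\in\mathcal A$ if and only if there are a deterministic $\theta\in\mathbb R^k$ and a random $Y\in\mathbb R^l$ such that

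$$
(\theta,X,Y)\in K\ \text{ in every scenario},\qquad \mathrm E\,Y=0. \tag{4}
$$

By convexity, $Y$ may be replaced by $\mathrm E(Y\mid X)$.

By (1), the constraint $\mathrm{CVaR}_{1-\beta}(X)\le\gamma$ has type $(1,1)$, with

$$
K=\big\{(\theta,x,y):\ y\ge\theta+[x-\theta]_+/\beta-\gamma\big\}.
$$

An integrated chance constraint $\mathrm E[X-t]_+\le\gamma$ has type $(0,1)$. Types add when constraints are imposed together.

To decompose (4), give each node of the tree a pair $(\theta,\nu)$, where $\nu$ is the conditional expectation of $Y$. The root has $\nu=0$. A node and its children, with branching probabilities $p_i$, are linked by

$$
\theta_i=\theta\quad\text{for all } i,\qquad \sum_i p_i\nu_i=\nu. \tag{5}
$$

We call the components of $\theta$ *thresholds* and those of $\nu$ *budgets*. These are the linking equations of Fábián and Veszprémi, with a general convex set at the leaves.

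## 2 General decomposition schemes

### 2.1 Formulation

We now replace (5) by an arbitrary relation. The vector of parameters passed to a node is called its *state*. The notation $s\succeq\pi$ means that a node in state $s$ may give its children states whose conditional law is $\pi$.

**Definition 2** Let $S\subset\mathbb R^d$ be nonempty and convex. A *time-consistent convex rule* is a relation $\succeq$ between $S$ and $\mathcal P(S)$ with the following properties.

**(R1)** *Convexity.* For each probability vector $p$, the set of $(s,s_1,\dots,s_N)$ with $s\succeq\sum p_i\delta_{s_i}$ is convex.

**(R2)** *Closedness.* For each $N$, the set of $(p,s,s_1,\dots,s_N)$ with $s\succeq\sum p_i\delta_{s_i}$ is closed relative to the product of the closed probability simplex and $S^{N+1}$.

**(R3)** *Reflexivity.* $s\succeq\delta_s$ for all $s\in S$.

**(R4)** *Time consistency.* For positive probabilities $p_i$ and laws $\pi_i\in\mathcal P(S)$, we have $s\succeq\sum p_i\pi_i$ if and only if there are states $s_i\succeq\pi_i$ with $s\succeq\sum p_i\delta_{s_i}$.

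Property (R1) keeps the nested subproblems convex. Property (R4) says that inserting an intermediate stage changes nothing. It is the recursion of Feinstein and Rudloff (2013) for set-valued risk measures, written for laws.

The equations (5) define such a rule. There are also nonlinear ones. With $U$ or $(U,V)$ denoting the random state of a child, examples are

$$
s\ge\log\mathrm E\,e^{U};\qquad s\ge\max U;\qquad u=\mathrm E\,U,\ \ v\ge\mathrm E\,V+\operatorname{Var}U .
$$

A *time-consistent convex scheme with $d$ parameters* consists of such a rule, a convex root set $R\subset S$, and a convex leaf set $L\subset\mathbb R^n\times S$.

Consider a finite scenario tree with at least one stage and a loss vector at each leaf. The scheme *accepts* these losses if states can be assigned to the nodes so that the root state is in $R$, every branching obeys the rule, and every leaf has (loss, state) in $L$.

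By (R4) and induction on the number of stages, this happens if and only if there are a root state $s$ and a random leaf state $U$ with

$$
s\in R,\qquad (X,U)\in L,\qquad s\succeq\operatorname{law}(U). \tag{6}
$$

The scheme *decomposes* $\mathcal A$ if, on every tree, it accepts exactly the losses in $\mathcal A$.

### 2.2 The normal form

**Theorem 3** *For every time-consistent convex rule on $S\subset\mathbb R^d$ there is a convex set $G\subset\mathbb R^{3d}$ with the following property. For all $s,u_1,\dots,u_N\in S$ and all positive probabilities $p_i$,*

$$
s\succeq\sum_i p_i\delta_{u_i}
\quad\Longleftrightarrow\quad
\text{there are } y_i \text{ with } (s,u_i,y_i)\in G \text{ and } \sum_i p_iy_i=0 .
$$

The vector $y$ measures how fast the state $s$ must change when a small probability of the outcome $u$ is added. It is a vector analogue of the local utility of Machina (1982). For the first nonlinear example above, $G$ is given by $y\ge e^{u-s}-1$. The theorem says that these first-order data determine the whole rule, although nothing is assumed to be differentiable. Appendix A.1 contains the proof.

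**Theorem 4** *Every time-consistent convex scheme with $d$ parameters decomposes a risk constraint of type $(d,d)$. Conversely, a constraint of type $(k,l)$ is decomposed by the rule (5) with $k+l$ parameters.*

**Proof.** Take $G$ from Theorem 3 and put

$$
K:=\big\{(\theta,x,y):\ \theta\in R,\ \text{ and } (x,u)\in L,\ (\theta,u,y)\in G \text{ for some } u\big\}.
$$

This is a projection of a convex set. By Theorem 3, conditions (4) and (6) are equivalent. For the converse, use the rule (5), the root set $\mathbb R^k\times\{0\}$, and the leaf condition $(\theta,x,\nu)\in K$. □

The doubling cannot be avoided, except possibly for one parameter.

**Proposition 5** *The constraint on $X\in\mathbb R^d$ given by*

$$
\sum_{j=1}^d\log\mathrm E\,e^{X_j}\le0,\qquad \log\mathrm E\,e^{X_j}\le1\quad(j=1,\dots,d)
$$

*is decomposed by a time-consistent convex scheme with $d$ parameters. If it has type $(k,l)$, then $k\ge d-1$ and $l\ge d$.*

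The proof is in Appendix A.2.

**Remark 6** Suppose that $\theta$ is fixed and that the equation $\mathrm E\,Y=0$ has a Lagrange multiplier $\lambda$ in the optimization model at hand. The Lagrangian problem is then risk-neutral, with the convex terminal penalty

$$
\varphi(x)=\inf\{\lambda\cdot y:(\theta,x,y)\in K\}.
$$

Thus the constraints of Theorem 4 lead to ordinary expected-penalty problems indexed by at most $2d$ numbers.

## 3 The number of parameters

The lower bounds need none of the axioms (R2)–(R4). They already arise at a single branching.

A *two-branch tree* has a root with two children of probability $1/2$, each followed by finitely many leaves. The losses on it form a pair $(X^1,X^2)$ of finite arrays. A *splitting with $d$ parameters* is a pair of convex sets $A^1,A^2$. It accepts $(X^1,X^2)$ if

$$
(s,X^1)\in A^1\quad\text{and}\quad(s,X^2)\in A^2\qquad\text{for some } s\in\mathbb R^d .
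$$

Let $\operatorname{sp}(\mathcal A)$ be the least $d$ such that every two-branch tree has a splitting with $d$ parameters that accepts exactly $\mathcal A$. If there is no such $d$, put $\operatorname{sp}(\mathcal A)=\infty$. The sets $A^1,A^2$ may depend on the tree and need not be closed.

Any convex decomposition that passes $d$ parameters to a subproblem yields such a splitting. Take $s$ to be the state of the first child, and project out all other auxiliary variables. In particular, type $(k,l)$ implies $\operatorname{sp}(\mathcal A)\le k+l$.

**Nondegenerate bounds.** Consider constraints $\mathrm{CVaR}_{1-\beta_j}\le\gamma_j$ on one component of $X$, with $0<\beta_1<\beta_2<\dots<1$. Put $c_j:=\beta_j\gamma_j$ and $\beta_0=c_0=0$. The bounds are *nondegenerate* if the slopes

$$
\sigma_j:=\frac{c_j-c_{j-1}}{\beta_j-\beta_{j-1}}
$$

are strictly decreasing. This always holds for a single constraint. It also holds when the bounds are the CVaRs of a continuously distributed benchmark.

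**Theorem 7**

*(a) Let $\mathcal A$ consist of $m$ CVaR constraints on the components of $X$, with nondegenerate bounds for each component. Then $\operatorname{sp}(\mathcal A)=2m$.*

*(b) Let $\mathcal A=\{X:\rho_g(X)\le\gamma\}$ for a spectral risk measure. If $g$ is piecewise linear with $m<\infty$ kinks in $(0,1)$, then $\operatorname{sp}(\mathcal A)=m+1$. Otherwise $\operatorname{sp}(\mathcal A)=\infty$.*

*(c) Let $\mathcal A=\{X:T_X\le T_B\}$ for an integrable benchmark $B$. If the support of $B$ has $m<\infty$ points, then $\operatorname{sp}(\mathcal A)=m-1$. Otherwise $\operatorname{sp}(\mathcal A)=\infty$.*

*The finite values are attained on all trees by the rule (5), with types $(m,m)$, $(m,1)$ and $(0,m-1)$ respectively.*

The reason is that, when a constraint binds, the two branches must agree on the threshold and on the division of the budget. Appendix A.3 proves this using the next lemma, a convex version of the message-space argument of Mount and Reiter (1974).

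**Lemma 8** *Let $a\mapsto(X^1(a),X^2(a))$ be an affine map from a cube in $\mathbb R^D$ into $\mathcal A$, on a fixed two-branch tree. Suppose that for $a\ne a'$ the crossed pairs $(X^1(a),X^2(a'))$ and $(X^1(a'),X^2(a))$ are not both in $\mathcal A$. Then $\operatorname{sp}(\mathcal A)\ge D$.*

**Proof.** Given an exact splitting with $d$ parameters, let $\Gamma$ be the convex set of all $(s,a)$ with $(s,X^i(a))\in A^i$ for $i=1,2$. Every $a$ occurs in $\Gamma$. If $(s,a)$ and $(s,a')$ are in $\Gamma$, both crossed pairs are accepted, so $a=a'$.

Hence $\Gamma$ is the graph of a function from a subset of $\mathbb R^d$ onto the cube. A function with a convex graph is affine, so $d\ge D$. □

**Remark 9** The lower bounds of Theorem 7 also hold if $A^1,A^2$ are semialgebraic instead of convex, because a semialgebraic function cannot increase dimension. The count in (b) parallels the elicitation complexity of CVaR mixtures studied by Fissler and Ziegel (2016) and Frongillo and Kash (2021). That notion counts the arguments of a scoring function.

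## 4 Approximate decomposition

In this section all losses, and the benchmark, take values in $[0,1]$. Given $\epsilon>0$, relax the spectral constraint to $\rho_g(X)\le\gamma+\epsilon$, and the dominance constraint to $T_X\le T_B+\epsilon$.

Define $\operatorname{sp}_\epsilon(\mathcal A)$ like $\operatorname{sp}(\mathcal A)$, with a weaker requirement: the splitting must accept every loss in $\mathcal A$, and every accepted loss must satisfy the relaxed constraint.

Let $f$ be continuous and concave on $[0,1]$. Its *gap* on an interval is the largest difference between $f$ and its chord over that interval. Let $N_\epsilon(f)$ be the least number of intervals of gap at most $\epsilon$ that partition $[0,1]$.

**Theorem 10** *Let $\mathcal A$ be a spectral constraint with $1/4\le\gamma\le3/4$, or a dominance constraint with a benchmark in $[0,1]$. Put $f=g$ in the first case and $f=T_B$ in the second. For losses in $[0,1]$ and every $\epsilon>0$,*

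$$
\frac{N_\epsilon(f)}{62}-2\ \le\ \operatorname{sp}_\epsilon(\mathcal A)\ \le\ N_\epsilon(f).
$$

*The upper bound is achieved on all trees by the rule (5).*

The upper bound replaces $f$ by a piecewise linear function. The lower bound uses the Borsuk–Ulam theorem to find two very different losses that share a state, as in the theory of nonlinear widths of DeVore, Howard, and Micchelli (1989). Both are proved in Appendix A.4.

For example, the mean-Gini measure has $g(\beta)=2\beta-\beta^2$ and $N_\epsilon(g)=\lceil1/(2\sqrt\epsilon)\rceil$. It therefore needs of order $\epsilon^{-1/2}$ parameters. So does dominance over a uniformly distributed benchmark.

## 5 Conclusions and prospect

Copying thresholds and dividing budgets were introduced to handle CVaR. By Theorem 4, they handle every constraint that any time-consistent convex scheme can handle. Nonlinear linking rules can save at most half of the parameters.

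For the standard constraints of Theorem 7 they save nothing. In particular, the four risk parameters that Fábián and Veszprémi pass for two CVaR constraints at different dates are all necessary. These lower bounds concern decompositions valid for all loss vectors. A particular market model may restrict the attainable losses and permit fewer parameters.

Theorem 4 uses (R4) for all laws of states. We have not proved that $\operatorname{sp}(\mathcal A)<\infty$ alone implies finite type for a closed convex constraint. Theorem 7 gives this implication for spectral and dominance constraints. It is also open whether the worst-case total in Theorem 4 is $2d-1$ or $2d$.

## A Formal proofs

### A.1 Proof of Theorem 3

We write $s\succeq U$ for $s\succeq\operatorname{law}(U)$, and $s\succeq u$ for $s\succeq\delta_u$. The case of one branch in (R4) gives transitivity: $s\succeq u$ and $u\succeq\pi$ imply $s\succeq\pi$.

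After translating $S$ and passing to its affine hull, we may assume that it contains a ball of radius $r>0$ about the origin. Then $\kappa s$ is an interior point whenever $s\in S$ and $0<\kappa<1$.

**Step 1. Averaging.** *If $s\succeq U$ and $\bar U$ is a conditional expectation of $U$ on a finite sample space, then $s\succeq\bar U$.*

Fix $h>0$. Cut each outcome into full pieces of probability $h$ and one remainder of smaller probability. Within a cell of the conditioning partition, cyclic permutations of the values on the full pieces preserve the law. By (R1) we may average over these permutations, one cell after another.

The resulting vector is constant on the full pieces of each cell and equals $U$ on the remainders. So its number of values is bounded independently of $h$. As $h\to0$, the probabilities of the remainders vanish and the constants tend to the conditional means. Now apply (R2).

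**Step 2. Shifting.** *If $s\succeq U$, $0<\kappa<1$ and $|e|\le(1-\kappa)r$, then $\kappa s+e\succeq\kappa U+e$.*

The point $z=e/(1-\kappa)$ is in $S$, and $z\succeq z$ by (R3). Take the convex combination of the two relations.

**Step 3. Deterministic transitions.** The set $\{a-b:a\succeq b\}$ is convex and contains $0$. Let $C_0$ be the cone it generates, and $C$ the closure of $C_0$. We claim that, for $u,v\in S$,

$$
u\succeq v\quad\Longleftrightarrow\quad u-v\in C. \tag{7}
$$

Only the implication from right to left needs proof. First let $u,v$ be interior points with $u-v=t(a-b)$, where $t>0$ and $a\succeq b$. For a large integer $M$, put $\tau=t/M$ and $w_m=v+m\tau(a-b)$ for $0\le m\le M$.

The segment $[v,u]$ is a compact subset of the interior of $S$. So, for large $M$, all the points $w_m'=(w_m-\tau b)/(1-\tau)$ lie in $S$. Combining $a\succeq b$ and $w_m'\succeq w_m'$ with weights $\tau$ and $1-\tau$ gives $w_{m+1}\succeq w_m$. By transitivity, $u\succeq v$.

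In general, choose $z_j\in C_0$ converging to $\kappa(u-v)$. For large $j$, both $\kappa v$ and $\kappa v+z_j$ are interior, so $\kappa v+z_j\succeq\kappa v$. Let $j\to\infty$ and then $\kappa\to1$, using (R2).

**Step 4. Construction of $G$.** For $0<\varepsilon<1$, let $G_\varepsilon$ consist of the triples $(s,u,y)\in S\times S\times\mathbb R^d$ for which some $b\in S$ satisfies

$$
b\succeq(1-\varepsilon)\delta_s+\varepsilon\delta_u,\qquad s+\varepsilon y-b\in C. \tag{8}
$$

This set is convex, contains the origin, and is stable under adding elements of $C$ to $y$.

A sequence of convex sets in a Euclidean space that share a point has a subsequence converging to a convex set in the sense of Painlevé and Kuratowski (Rockafellar and Wets 1998, Proposition 4.15 and Theorem 4.18). Fix a sequence $\varepsilon\to0$ along which $G_\varepsilon\to G$. From now on $\varepsilon$ runs through this sequence. Convergence means two things:

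- every cluster point of a sequence of points of the sets $G_\varepsilon$ belongs to $G$;
- every point of $G$ is the limit of such a sequence.

**Step 5. Necessity.** Let $s\succeq\pi:=\sum p_i\delta_{u_i}$. By (R3) and (R4),

$$
s\ \succeq\ (1-\varepsilon)\delta_s+\varepsilon\pi\ =\ \sum_i p_i\big[(1-\varepsilon)\delta_s+\varepsilon\delta_{u_i}\big].
$$

Applying (R4) to the right-hand side gives states $b_i\succeq(1-\varepsilon)\delta_s+\varepsilon\delta_{u_i}$ with $s\succeq\sum p_i\delta_{b_i}$. By Step 1,

$$
c:=s-\sum_i p_ib_i\in C,\qquad b_i-(1-\varepsilon)s-\varepsilon u_i\in C .
$$

Put $y_i:=(b_i+c-s)/\varepsilon$. Then $(s,u_i,y_i)\in G_\varepsilon$ and $\sum p_iy_i=0$. Moreover,

$$
z_i:=y_i-(u_i-s)\in C,\qquad \sum_i p_iz_i=s-\sum_i p_iu_i. \tag{9}
$$

It remains to bound the $y_i$ as $\varepsilon\to0$. Let $P$ be the orthogonal projection whose kernel is $\Lambda:=C\cap(-C)$. Then also $(s,u_i,Py_i)\in G_\varepsilon$ and $\sum p_iPy_i=0$.

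The cone $PC=C\cap\Lambda^\perp$ is closed and pointed. Hence there is a linear functional $\ell$ with $\ell(z)\ge|z|$ on $PC$. By (9),

$$
\sum_i p_i|Pz_i|\ \le\ \ell\Big(P\big(s-\textstyle\sum_i p_iu_i\big)\Big).
$$

The right-hand side does not depend on $\varepsilon$. So $(Py_1,\dots,Py_N)$ is bounded, and any of its cluster points has the required properties.

**Step 6. Sufficiency.** Let $(s,u_i,y_i)\in G$ and $\sum p_iy_i=0$. Choose $(s_i^\varepsilon,u_i^\varepsilon,y_i^\varepsilon)\in G_\varepsilon$ converging to these triples, with corresponding points $b_i^\varepsilon$ in (8). We add the outcomes in small portions, in an order that keeps the state almost constant.

Fix $0<\kappa<1$ and $t>0$, and put $M=\lfloor t/\varepsilon\rfloor$. Fix a sequence $i(1),i(2),\dots$ in which each index $i$ has asymptotic frequency $p_i$. If $n_i(m)$ counts the occurrences of $i$ among its first $m$ terms, then

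$$
\varepsilon\max_{m\le M}|n_i(m)-mp_i|\ \to\ 0. \tag{10}
$$

For $1\le m\le M$, define

$$
w_0=\kappa s,\qquad w_m=w_{m-1}+\kappa\varepsilon\,y^\varepsilon_{i(m)},\qquad e_m=w_{m-1}-\kappa s^\varepsilon_{i(m)} .
$$

By (10) and $\sum p_iy_i^\varepsilon\to0$, we have $w_m\to\kappa s$ and $e_m\to0$, uniformly in $m\le M$. So for small $\varepsilon$ all the $w_m$ lie in $S$, and Step 2 applies with $e=e_m$. Writing $i=i(m)$ and $v_m=\kappa u_i^\varepsilon+e_m$, it gives

$$
\kappa b_i^\varepsilon+e_m\ \succeq\ (1-\varepsilon)\delta_{w_{m-1}}+\varepsilon\delta_{v_m}.
$$

Furthermore,

$$
w_m-(\kappa b_i^\varepsilon+e_m)=\kappa\,(s_i^\varepsilon+\varepsilon y_i^\varepsilon-b_i^\varepsilon)\in C .
$$

By (7) and transitivity, $w_m\succeq(1-\varepsilon)\delta_{w_{m-1}}+\varepsilon\delta_{v_m}$. Composing these relations by (R3) and (R4), we get

$$
w_M\ \succeq\ (1-\varepsilon)^M\delta_{\kappa s}+\sum_{m=1}^M\varepsilon(1-\varepsilon)^{M-m}\,\delta_{v_m}.
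$$

For each $i$, use Step 1 to merge the terms with $i(m)=i$ into one atom at their weighted mean. This mean tends to $\kappa u_i$. The factors $(1-\varepsilon)^{M-m}$ are monotone in $m$ and at most one. So summation by parts and (10) show that the mass of the merged atom tends to $p_i(1-e^{-t})$.

At most $N+1$ atoms remain, and (R2) gives

$$
\kappa s\ \succeq\ e^{-t}\delta_{\kappa s}+(1-e^{-t})\sum_i p_i\delta_{\kappa u_i}.
$$

Finally let $t\to\infty$ and $\kappa\to1$. By (R2), $s\succeq\sum p_i\delta_{u_i}$. □

### A.2 Proof of Proposition 5

For the scheme, use the rule $s_j\ge\log\mathrm E\,e^{U_j}$ $(j=1,\dots,d)$, the leaf condition $U=X$, and the root set $\{s:\sum s_j\le0,\ s_j\le1\}$. Now suppose that the constraint has a representation (4).

**Thresholds.** The constant losses $a$ with $\sum a_j=0$ and $|a_j|\le1$ are feasible. So each admits a $\theta$ with $(\theta,a,0)\in K$.

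If $a$ and $a'$ admit the same $\theta$, the law $(\delta_a+\delta_{a'})/2$ is feasible. But

$$
\sum_j\log\frac{e^{a_j}+e^{a'_j}}2>0\qquad\text{unless } a=a'.
$$

Thus the pairs $(\theta,a)$ form the convex graph of a function onto a set of dimension $d-1$. This function is affine, so $k\ge d-1$.

**Budgets.** Choose $x^0,\dots,x^d$ whose componentwise exponentials are affinely independent, and give them positive probabilities $p_i$. After a common translation we may assume

$$
\log\mathrm E\,e^{X_j}=1\quad(j<d),\qquad \log\mathrm E\,e^{X_d}=1-d .
$$

This law is feasible. Let $\theta,y^0,\dots,y^d$ satisfy (4).

If $l<d$, there is $w\ne0$ with $\sum w_i=0$ and $\sum w_iy^i=0$. For small $t>0$, both probability vectors $p\pm tw$ then give feasible laws. The binding constraints with $j<d$ force $\sum_iw_ie^{x^i_j}=0$ for those $j$. The binding sum constraint then forces the same for $j=d$. This contradicts affine independence. □

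### A.3 Proof of Theorem 7

**Upper bounds.** Part (a) follows from Section 1.2.

In (b), write $g(\beta)=\kappa_0\beta+\sum_{j=1}^m\kappa_j\min(\beta,\beta_j)$ with $\kappa_j\ge0$. By (1), we may take $K$ to be given by

$$
y\ \ge\ \kappa_0x+\sum_{j=1}^m\kappa_j\big(\beta_j\theta_j+[x-\theta_j]_+\big)-\gamma .
$$

In (c), let $t_1<\dots<t_m$ be the values of $B$. Then $T_B(\beta)=\min_j\{t_j\beta+\mathrm E[B-t_j]_+\}$. By (2), dominance is equivalent to

$$
\mathrm E[X-t_j]_+\le\mathrm E[B-t_j]_+\qquad(j=1,\dots,m).
$$

The last of these says that $X\le t_m$ in every scenario, and needs no budget.

**Trees built from blocks.** Partition $(0,1)$ into intervals, called blocks. Give each branch one leaf per block, with conditional probability equal to its length. Then $X^1,X^2$ are step functions, and we write $X^i(I)$ for the value on block $I$.

Call the pair *ordered* if both values on each block are at least both values on the next. For a concave $f$ and a block $I=(b,b')$, put

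$$
\Delta_f(I):=f\Big(\frac{b+b'}2\Big)-\frac{f(b)+f(b')}2 .
$$

By concavity this is at least half the gap of $f$ on $I$. It vanishes exactly when $f$ is affine on $I$.

The loss on the whole tree has the law of the following step function: on each block, it takes the larger of the two values on the left half and the smaller on the right half. Hence (3) gives

$$
\rho_g(X^1,X^2)\ \ge\ \int\frac{X^1+X^2}2\,dg+\sum_I\Delta_g(I)\,\big|X^1(I)-X^2(I)\big|, \tag{11}
$$

with equality for ordered pairs.

In parts (a) and (b), given $0<\beta_1<\dots<\beta_m<1$ and a small $h>0$, we use the consecutive blocks

$$
I_1,J_1,I_2,\dots,J_m,I_{m+1},\qquad J_j=(\beta_j-h,\ \beta_j+h).
$$

We apply Lemma 8 to pairs

$$
X^1=q+u+v,\qquad X^2=q+u-v. \tag{12}
$$

Here $q$ is a fixed step function, strictly decreasing from block to block, and $u,v$ are small step functions. All such pairs and their crossings are ordered.

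**Lower bound in (a).** First suppose that all the constraints concern one component. Put $\sigma_{m+1}=\sigma_m-1$. Let $q=(\sigma_j+\sigma_{j+1})/2$ on $J_j$, and $q=\sigma_{m+1}$ on $I_{m+1}$. Choose its values on $I_1,\dots,I_m$ so that $\int_0^{\beta_j}q=c_j$ for all $j$. As $h\to0$, we have $q(I_j)\to\sigma_j$. So $q$ is strictly decreasing for small $h$.

Let $u$ be free on $J_1,\dots,J_m$ and zero on $I_{m+1}$. Determine its other values by $\int_0^{\beta_j}u=0$ for all $j$. Let $v$ be free on $I_1,\dots,I_m$ and zero elsewhere. This makes $2m$ free parameters.

Apply (11) with $g=\min(\cdot,\beta_j)$ to the crossed pair $(q+u+v,\ q+u'-v')$. Its tail integral at $\beta_j$ equals

$$
c_j+\frac12\int_0^{\beta_j}(v-v')+\frac h2\,\big|u(J_j)-u'(J_j)\big| .
$$

In particular, the pairs (12) are feasible. Suppose that both crossings are feasible. Adding their constraints gives $u=u'$. Then $\int_0^{\beta_j}(v-v')=0$ for all $j$, so $v=v'$. Lemma 8 gives $\operatorname{sp}(\mathcal A)\ge2m$.

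For several components, make these constructions conditionally independent within each branch. The parameter cubes multiply and the same argument applies.

**Lower bound in (b).** In the piecewise linear case, let the $\beta_j$ be the kinks. Otherwise there are infinitely many points near which $g$ is not affine, and we choose any $m$ of them. In both cases $\Delta_g(J_j)>0$ and $\int_{I_1}dg>0$.

Choose a strictly decreasing $q$ with $\int q\,dg=\gamma$. Let $u$ be free on the $J_j$ and zero on $I_2,\dots,I_{m+1}$, and determine $u(I_1)$ by $\int u\,dg=0$.

In the piecewise linear case $\Delta_g(I_1)=0$, and we let $v$ be free on $I_1$ and zero elsewhere. In the other case put $v=0$. By (11), the crossed pair has risk

$$
\gamma+\frac12\int(v-v')\,dg+\sum_I\Delta_g(I)\,|u(I)-u'(I)| .
$$

As before, the pairs (12) are feasible, and feasibility of both crossings forces $u=u'$ and $v=v'$. Lemma 8 gives the bound $m+1$ in the first case, and the bound $m$ for every $m$ in the second.

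**Lower bound in (c).** For any partition into blocks, let $\bar q$ be the step function of the block averages of $q_B$. The averages of $q_B$ over the two halves of a block $I$ are $\bar q(I)\pm2\Delta_{T_B}(I)/|I|$.

Consider the pairs

$$
X^1=\bar q+v,\qquad X^2=\bar q-v,\qquad |I|\,|v(I)|\le2\Delta_{T_B}(I)\ \text{ for all } I. \tag{13}
$$

Their values lie between the half-block averages, so they are ordered. Their tail integrals are linear on each half-block, equal $T_B$ at the block endpoints, and are at most $T_B$ at the midpoints. By concavity of $T_B$, these pairs are feasible.

At any block endpoint $\beta$, formula (11) gives

$$
T_{(\bar q+v,\ \bar q-v')}(\beta)\ \ge\ T_B(\beta)+\frac12\int_0^\beta(v-v'). \tag{14}
$$

Hence both crossings are feasible only if $v=v'$. By Lemma 8, $\operatorname{sp}(\mathcal A)$ is at least the number of blocks on which $T_B$ is not affine. This number can be made $m-1$ if $B$ has $m$ values, and arbitrarily large if its support is infinite. □

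### A.4 Proof of Theorem 10

**Upper bounds.** Let $N=N_\epsilon(f)$, and let $\tilde f$ be the corresponding piecewise linear interpolant. It is concave, and $\tilde f\le f\le\tilde f+\epsilon$.

For losses in $[0,1]$ we have $\rho_g(X)=\int_0^1g(\mathrm P(X>t))\,dt$. Therefore $\rho_{\tilde g}\le\rho_g\le\rho_{\tilde g}+\epsilon$. In the spectral case, impose $\rho_{\tilde g}\le\gamma$. By Theorem 7(b), this needs at most $N$ parameters.

In the dominance case, impose $T_X\le\tilde f+\epsilon$. Write $\tilde f(\beta)=\min_{j\le N}(t_j\beta+b_j)$. By (2), the constraint is equivalent to $\mathrm E[X-t_j]_+\le b_j+\epsilon$ for $j\le N$. This needs at most $N$ budgets.

**Choice of blocks.** Put $\eta=16\epsilon$. On an interval of gap at most $\eta$, consider the concave function $f$ minus its chord. Cut the interval where this function equals those of the levels $\epsilon,2\epsilon,\dots,15\epsilon$ that lie below its maximum.

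This gives at most $31$ pieces. On each the function varies by at most $\epsilon$, so each has gap at most $\epsilon$. Hence

$$
D:=N_\eta(f)-1\ \ge\ N_\epsilon(f)/31-1 .
$$

It suffices to prove $\operatorname{sp}_\epsilon(\mathcal A)\ge D/2-1$, and we may assume $D\ge1$.

Starting at $0$, take successively the longest interval of gap at most $\eta$. The first $D$ such intervals $I_1,\dots,I_D$ do not cover $[0,1]$. By continuity each has gap exactly $\eta$, so

$$
\Delta_f(I_j)\ge\eta/2\qquad(j=1,\dots,D).
$$

Let $I_{D+1}$ be the rest of the interval. Fix an approximate splitting with $d$ parameters on the tree built from these blocks.

**Two tools.** Let $a\mapsto(X^1(a),X^2(a))$ be an affine map from $[-1,1]^D$ into $\mathcal A$. Choose an accepting state at each vertex of the cube and interpolate multilinearly. By convexity, this gives a continuous map $s(a)$ such that $s(a)$ is an accepting state for $(X^1(a),X^2(a))$. If $s(a)=s(-a)$, then $(X^1(a),X^2(-a))$ is accepted.

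We also use the following form of the Borsuk–Ulam theorem. *If $k<D$, every continuous odd map from $[-1,1]^D$ to $\mathbb R^k$ has a zero with at least $D-k$ coordinates equal to $\pm1$.*

Indeed, the union of the $k$-dimensional faces of the cube is $(k-1)$-connected, and $a\mapsto-a$ acts freely on it. So there is a continuous odd map from the $k$-sphere into this union (Matoušek 2003, Section 5.3). Apply the usual Borsuk–Ulam theorem to the composite map.

**The spectral case.** Define

$$
q_a(I_j)=\frac{D-j+(1+a_j)/2}{4D}\quad(j\le D),\qquad q_a(I_{D+1})=0 .
$$

This step function is nonincreasing, with values in $[0,1/4]$. Put

$$
X^1(a)=X^2(a)=q_a+\gamma-\int q_a\,dg .
$$

These losses lie in $[0,1]$ and have risk $\gamma$.

If $d+1\ge D$, there is nothing to prove. Otherwise apply the Borsuk–Ulam statement to

$$
a\ \mapsto\ \Big(s(a)-s(-a),\ \int(q_a-q_{-a})\,dg\Big)\in\mathbb R^{d+1}.
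$$

At the resulting zero, the pair $(X^1(a),X^2(-a))$ is accepted. Its two values on $I_j$ differ by $|a_j|/(4D)$. By (11),

$$
\gamma+\epsilon\ \ge\ \gamma+\frac\eta2\cdot\frac{D-d-1}{4D}\ =\ \gamma+2\epsilon\,\frac{D-d-1}{D}.
$$

Hence $d\ge D/2-1$.

**The dominance case.** Put $a_0=0$, and use the pairs (13) with

$$
|I_j|\,v(I_j)=\frac\eta2\,(a_j-a_{j-1})\quad(j\le D),\qquad v(I_{D+1})=0 .
$$

The bounds in (13) hold, and the values lie in $[0,1]$.

Suppose that $d<D$. Then there is an $a$ with $s(a)=s(-a)$ and $a_j=\pm1$ for some $j$. Replacing $a$ by $-a$ if necessary, assume $a_j=1$.

The pair $(X^1(a),X^2(-a))$ is accepted. By (14), its tail integral at the right endpoint of $I_j$ exceeds $T_B$ by at least $\eta/2=8\epsilon$. This violates the relaxed constraint. Hence $d\ge D$. □
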